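# How Far Can Manipulating Your Own Agent Go? The Limits of Algorithm-Independent Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who delegate a repeated game to regret-minimizing agents play a "meta-game" whose strategies are the utilities they declare to their agents. Kolumbus and Nisan gave an example in which misreporting makes both users better off in equilibrium, whichever regret minimizers are used. We study how far such algorithm-independent cooperation extends in finite games with unrestricted declarations. We prove a necessary condition on the limits of approximate-equilibrium payoffs for any number of users. For two users whose agents may choose labeled lotteries, the condition is an exact characterization. It excludes all cooperation in every prisoner's dilemma, yet permits the monopoly outcome in a symmetric, discretized Cournot duopoly. In the $n$-user linear public-goods game with labeled actions, full cooperation is sustainable exactly when the multiplier is at least $n/(n-1)$. In the donation game, a neutral third agent makes full cooperation sustainable exactly when the benefit is at least twice the cost.

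## 1 Introduction

Consider several firms that each hand a recurring decision to a learning agent. Each firm types an objective into its agent, and the agents then play against one another for a long time. A firm need not type in its true objective. Kolumbus and Nisan [9] call the resulting game between the users the *meta-game*, and they analyze it in three classes of games. Their conclusions hold for all regret-minimizing algorithms.

One of their examples is particularly encouraging. In a $2\times2$ dominance-solvable game, two users who both misreport reach an approximate equilibrium that is better for both than truthful play. In other models of delegation, such examples are instances of a folk theorem, under which every feasible and individually rational outcome can be sustained [7, 13, 16]. This suggests a question: **if users may declare any utilities at all, which outcomes can they sustain no matter which regret minimizers they are given?**

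We show that the folk theorem fails here, and we identify an obstruction. To deter a deviating user, the other agents must be willing to punish. To reach the intended outcome under every algorithm, they must also be unable to settle into punishing one another. Theorem 1 turns this conflict into an inequality that holds in every finite game. We then obtain the following sharp results.

- **Two users.** If agents may choose labeled lotteries over actions, the condition characterizes the sustainable payoffs (Theorem 2). Only mutual defection is sustainable in a prisoner's dilemma. In a symmetric Cournot duopoly on a suitable grid, the monopoly outcome is sustainable.
- **Public goods.** With $n$ users and multiplier $1<r<n$, full cooperation is efficient. With labeled actions, it is sustainable if and only if $r\ge n/(n-1)$ (Theorem 3).
- **A neutral agent.** In the donation game, a third agent with no effect on payoffs makes full cooperation sustainable if and only if the benefit is at least twice the cost (Theorem 4).
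- **Nonexistence.** Without lotteries or labels, no payoff vector at all is sustainable in Shapley's $3\times3$ game (Theorem 5).

The impossibility results hold even if the users know the algorithms when they declare. The constructions use declarations that work for all algorithms at once. All proofs are in the appendices.

## 2 The Meta-Game Model

Fix a game with $n\ge2$ players, finite action sets $A_i$ of size at least two, and true utilities $u_i$. We extend functions to distributions by taking expectations. A *mixed profile* is a product distribution.

To ensure that our impossibility results do not merely reflect a shortage of actions, we allow the agents a richer vocabulary. An *interface* gives each agent $i$ a finite action set $S_i$. Each element of $S_i$ executes a fixed lottery over $A_i$, independently of the other agents, and every action of $A_i$ is available as a degenerate lottery. Several elements may execute the same lottery, in which case they act as labels. Thus $u_i$ is also defined on $S=\prod_i S_i$. The *plain interface* is $S_i=A_i$.

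Given an interface, the meta-game is that of [9] with unrestricted parameter spaces. User $i$ declares a function $w_i:S\to\mathbb R$, which only its own agent sees. The agents play for $T$ rounds and observe each round's profile $s\in S$. We write $U_i^T(w)$ for user $i$'s expected average true utility. An algorithm is *regret-minimizing* if, for every declaration, its expected external regret with respect to that declaration is $o(T)$ against any behavior of the others.

**Definition 1.** Given the agents' algorithms, a declaration profile $w$ *$\epsilon$-sustains* $v\in\mathbb R^n$ if, for every user $i$ and every declaration $w_i'$,
$$\limsup_{T\to\infty}|U_i^T(w)-v_i|\le\epsilon,\qquad \limsup_{T\to\infty}U_i^T(w_i',w_{-i})\le v_i+\epsilon .$$
The vector $v$ is *sustainable* if for every $\epsilon>0$ there is an interface such that, for every tuple of regret-minimizing algorithms, some $w$ $\epsilon$-sustains $v$. It is *sustainable in $S$* if the interface $S$ works for every $\epsilon$.

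As in [9], we consider pure declarations. Definition 1 lets them depend on the algorithms, but this freedom turns out not to help. Let
$$N_j=\{\mu\in\Delta(S):\ \mathbb E_{s\sim\mu}[w_j(x,s_{-j})-w_j(s)]\le0\ \text{ for all }x\in S_j\}$$
be the set of distributions under which agent $j$ has no regret. The coarse correlated equilibria (CCEs) of the declared game form the set $\bigcap_jN_j$.

**Definition 2.** The profile $w$ is *$\epsilon$-robust for $v$* if, for every $i$:

- (a) $|u_i(\mu)-v_i|\le\epsilon$ for all $\mu\in\bigcap_jN_j$;
- (b) $u_i(\mu)\le v_i+\epsilon$ for all $\mu\in\bigcap_{j\ne i}N_j$.

**Proposition 1.** *Fix an interface, $v$, and $\epsilon>0$. A profile that is $\epsilon$-robust for $v$ $\epsilon$-sustains $v$ under all regret-minimizing algorithms. Conversely, there is one tuple of regret-minimizing algorithms under which every profile that $\epsilon$-sustains $v$ is $2\epsilon$-robust for $v$.*

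The algorithms in the converse are built for the purpose. Our negative results therefore limit what the no-regret property can guarantee. They make no claim about a particular algorithm such as multiplicative weights.

## 3 General Games

Given $v$, a *threat against user $i$* is a mixed profile $y^i=(y^i_j)_{j\ne i}$ of the other players such that $u_i(a_i,y^i)\le v_i$ for all $a_i\in A_i$. A folk theorem would require only that $v$ be feasible and that threats exist. The meta-game requires more.

**Theorem 1.** *If $v$ is sustainable in a finite $n$-player game, then there are a mixed profile $\lambda$ with $u(\lambda)=v$, a threat $y^i$ against each user $i$, and two users $k\ne l$ such that*
$$\sum_{i\ne l}u_i(y^l_k,\lambda_{-k})\ \le\ \sum_{i\ne l}v_i. \tag{1}$$

In words, suppose that $k$ alone carries out its part of the threat against $l$. For some pair $k,l$, this must not increase the total utility of the users other than $l$.

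The proof represents each of the $n+1$ requirements, convergence and the deterrence of each user, by a solution of a dual linear program. We add these solutions, and evaluate the resulting inequalities at profiles in which two agents carry out threats against two different users. The declared utilities drop out, leaving a constraint on the true game alone.

## 4 Two-Player Games

Start with the prisoner's dilemma. An agent that deters defection must answer it with defection. If both agents do so, mutual defection is an equilibrium of the declared game, and regret minimizers may stay there. One might hope to escape by using labels that distinguish a punishment from an offense, or lotteries that let punishments taper off. The next theorem determines exactly when an escape exists.

**Theorem 2.** *In a finite two-player game, $v$ is sustainable if and only if there are mixed profiles $(\lambda_1,\lambda_2)$ and $(y_1,y_2)$ such that:*

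1. *$u(\lambda)=v$;*
2. *$y_2$ is a threat against user 1, and $y_1$ is a threat against user 2;*
3. *$u_1(y_1,\lambda_2)\le v_1$ or $u_2(\lambda_1,y_2)\le v_2$.*

*Two additional interface actions per agent suffice. If $\lambda$ and $y$ are pure and $\lambda_i\ne y_i$ for both $i$, the plain interface suffices.*

Condition 3 says that at least one user gains nothing by carrying out its threat unprovoked. The other agent can then tolerate this threat without retaliating, which breaks the cycle of punishments.

By a *prisoner's dilemma* we mean any $2\times2$ game in which switching from cooperation to defection always strictly raises one's own utility and strictly lowers the opponent's.

**Corollary 1.** *In every prisoner's dilemma, the only sustainable payoff vector is that of mutual defection.*

The conclusion is quite different for Cournot competition, where $u_i=q_i(a-b(q_1+q_2)-c_i)$ with $a,b>0$ and $c_i\ge0$. Flooding the market is a threat that does not profit the firm that executes it.

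**Corollary 2.** *Let $0\le q_1,q_2<a/b$ give both firms nonnegative profits. On any finite grid of nonnegative quantities that contains $q_1$, $q_2$, and $a/b$, these profits are sustainable in the plain interface.*

When users can misreport only their unit costs, Theorem 2 of [9] shows that equilibrium output is at least the truthful output. Corollary 2 shows that this does not extend to arbitrary declarations. In the running example of [9], with $a=b=1$ and $c_i=1/2$, each firm produces $1/6$ under truthful reports and $1/5$ in the equilibrium of cost reports. With arbitrary declarations the firms can sustain $q_i=1/8$ and split the monopoly profit.

## 5 Public-Goods Games

Each of $n$ players either contributes one unit or defects. The contributions are multiplied by $r\in(1,n)$ and shared equally. If $d_i\in\{0,1\}$ indicates defection, then
$$u_i=\frac rn\sum_j(1-d_j)-(1-d_i).$$
Defection is dominant. Universal defection pays $0$ to each player, and full cooperation pays $r-1$.

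Two users cannot cooperate, by Corollary 1. Three users can declare
$$w_j=d_j(d_{j-1}-d_{j+1}-\eta), \tag{2}$$
with indices modulo 3 and a small $\eta>0$. Each agent now polices its predecessor and yields to its successor. The declared utilities sum to $-\eta\sum_jd_j$, and each agent can secure zero by contributing. Hence full cooperation is the only CCE. A user who defects provokes one other agent to defect, which is a sufficient deterrent if $r\ge3/2$.

For larger groups, we let a defecting agent name another agent. It collects a fictitious bounty if the named agent defects, and pays one to each agent that names it. In the long run, each defection of a deviating user is then answered by at least $n-2$ defections of the others. Theorem 1 shows that no declarations sustain full cooperation over a larger range of $r$.

**Theorem 3.** *Consider the public-goods game with $1<r<n$.*

1. *If $r\ge n/(n-1)$, full cooperation is sustainable in the interface with $n-1$ labeled copies of defection. For $n=3$, the plain interface suffices.*
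2. *If $r<n/(n-1)$, no vector that gives all users the same positive utility is sustainable.*

A third agent can help even when it cannot punish. In the *donation game*, each of two players may pay $c>0$ to give the other $b>c$. This is a prisoner's dilemma. Add a *neutral* third player whose utility is zero and whose two actions affect nobody.

**Theorem 4.** *In the donation game with a neutral player, $(b-c,b-c,0)$ is sustainable if and only if $b\ge2c$. When it is sustainable, the plain interface suffices.*

Here the condition of Theorem 1 holds for every $b>c$, because cooperation itself is a threat against the neutral player. Thus the condition, which is sufficient for two users, is not sufficient for three.

## 6 Shapley's Game

By Theorem 2, the Nash equilibrium payoffs of a two-player game are always sustainable: take $\lambda=y$. This may require lotteries. For $2\times2$ opposing-interests games with suitable parameter spaces, Theorem 4 of [9] obtains the Nash payoffs in the meta-game without lotteries.

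A natural next case is Shapley's game [15]. Its actions are $\mathbb Z_3$ and its utilities are
$$u_1=\mathbf 1[a_2=a_1],\qquad u_2=\mathbf 1[a_2=a_1+1].$$
Like matching pennies, it has cyclic best replies and a unique, fully mixed Nash equilibrium. With unrestricted declarations, however, no algorithm-independent equilibrium payoff exists.

**Theorem 5.** *In Shapley's game, no payoff vector is sustainable in the plain interface.*

## 7 Further Related Work

The closest work is [9], which supplies the model and the standard of holding for all regret minimizers. Kolumbus, Halpern, and Tardos [8] obtain welfare improvements in some prisoner's dilemmas when agents make real payments to each other. The bounties in our constructions exist only in the declarations.

Folk theorems are known for observable delegation contracts [5, 13], programs that read one another [16], and conditional commitments [7]. Our agents cannot read one another's declarations, and we must control all no-regret distributions, both on and off the equilibrium path. Other work studies optimization against given learners [3, 4] and collusion in pricing by learning algorithms [2, 12], without a game of declared utilities.

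Several of our tools have precedents. Reading dual variables as strategies and evaluating at the resulting product distribution goes back to Hart and Schmeidler [6] and to Myerson's dual reduction [11]. Ahunbay and Bichler [1] and Sandomirskiy and Wincelberg [14] characterize when a pure profile is the unique CCE. The convergence arguments for our Theorems 3 and 4 are instances of the negative-sum structure that [14] calls an enforcement game. What we add is the interaction between convergence and the $n$ deterrence requirements. Implementing a CCE by a schedule with a no-regret fallback is the method of [10], also used in [9].

## 8 Conclusion

Misreporting to regret minimizers is a weaker route to cooperation than conditional commitment. For two users with labeled lotteries, Theorem 2 gives its exact reach. For more users, the obstruction takes the form of sharp thresholds in the two families we studied. We leave open an explicit characterization for all games with three or more users, and for two users in the plain interface. Theorems 4 and 5 show that each needs further conditions.

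## Appendix A: Regret-Minimizing Agents

**Proof (Proposition 1).** If agent $j$ minimizes regret for $w_j$, every limit point of the expected empirical distributions of play lies in $N_j$, whatever the others do. The first claim follows.

For the converse, we define algorithms with three steps.

*Announcement.* During the first $O(\log T)$ rounds, each agent $j$ uses two of its actions as bits to announce a function $\hat w_j$ and a priority. The function is $w_j$ rescaled to $[0,1]$ and rounded to multiples of $1/T$; it is zero if $w_j$ is constant. The priority is $k$ if $w_j$ is identically equal to an integer $k\in\{1,\dots,T\}$, and is zero otherwise. Malformed announcements are read as a fixed default.

*Selection.* Let $Q_j$ be the set of distributions with regret at most $2/T$ for $\hat w_j$, and let $Q=\bigcap_jQ_j$. The set $Q$ is nonempty, since it contains the Nash equilibria of $\hat w$. For an agent that follows the protocol, $N_j\subseteq Q_j$, and every element of $Q_j$ has regret $O(1/T)$ for $w_j$. Using common tie-breaking, the agents select $\mu_T\in Q$ as follows.

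1. If some agent $i$ has strictly the highest priority and $\max_Qu_i>v_i+2\epsilon$, they maximize $u_i$.
2. Otherwise, they maximize $\|u(\mu)-v\|_\infty$.

*Play.* In the $t$-th remaining round, the scheduled profile is an $s$ that maximizes $t\mu_T(s)$ minus the number of times $s$ has already been scheduled. This maximum is positive, so no count ever exceeds $t\mu_T(s)+1$. As the counts sum to $t$, all are within $|S|$ of $t\mu_T(s)$. An agent that observes a departure from the schedule runs multiplicative weights from then on.

Against any opponents, the regret is $O(\log T)$ during the announcement, $O(1)$ on the schedule, and $O(\sqrt T)$ in expectation afterwards. So these algorithms minimize regret. When all agents use them, $U^T=u(\mu_T)+o(1)$.

Suppose that $w$ $\epsilon$-sustains $v$. Then rule 2 is used for all large $T$. Since $Q$ contains all CCEs of $w$, condition (a) holds.

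Suppose that some $\mu\in\bigcap_{j\ne i}N_j$ has $u_i(\mu)>v_i+2\epsilon$. Let user $i$ declare a positive integer constant larger than every constant declared by the others. For large $T$, agent $i$ has the highest priority and $\mu\in Q$. Rule 1 then gives user $i$ at least $v_i+2\epsilon-o(1)$, a contradiction. Hence (b) holds with $2\epsilon$. ∎

Consequently, $v$ is sustainable if and only if, for every $\epsilon>0$, some interface has a profile that is $\epsilon$-robust for $v$. The same equivalence holds within a fixed interface. We use it from now on.

## Appendix B: General Games

Subtract $v$ from the utilities and divide by a common positive constant, so that $v=0$ and $|u_i|\le1$.

**Lemma 1.** *Let $w$ be $\epsilon$-robust for $0$, where $0<\epsilon\le1/4$. There are strategies $\lambda_j,y^i_j\in\Delta(S_j)$, weights $t_{ij}\in[0,1]$ with $t_{ii}=0$, and functions $W_j:S\to\mathbb R$ such that, for all $i$ and all mixed profiles $\sigma$,*
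$$W_i(\lambda_i,\sigma_{-i})=0,\qquad \sum_jW_j(\sigma)\le2n\epsilon, \tag{3}$$
$$u_i(\sigma)-\epsilon\le\sum_jt_{ij}\big(W_j(y^i_j,\sigma_{-j})-W_j(\sigma)\big), \tag{4}$$
$$u_i(\sigma_i,y^i_{-i})\le\epsilon,\qquad |u_i(\lambda)|\le7n\sqrt\epsilon. \tag{5}$$

**Proof.** For $m=(m_j)_j$ with $m_j\in\mathbb R_{\ge0}^{S_j}$, let $|m_j|$ be the total mass of $m_j$, and define
$$R_m(s)=\sum_j\sum_{x\in S_j}m_j(x)\big(w_j(x,s_{-j})-w_j(s)\big).$$
This is linear in $m$. Moreover,
$$R_m(\sigma)=0\quad\text{whenever } m_j=|m_j|\,\sigma_j\text{ for all }j. \tag{6}$$

For a set $J$ of agents and a function $f$ on $S$, linear programming duality gives
$$\max\Big\{f(\mu):\mu\in\bigcap_{j\in J}N_j\Big\}=\min_m\max_s\big(f(s)-R_m(s)\big),$$
where the minimum is over $m\ge0$ with $m_j=0$ for $j\notin J$. The primal is feasible because the declared game has a Nash equilibrium. Conditions (a) and (b) therefore yield $m^0,m^1,\dots,m^n$, with $m^i_i=0$ for $i\ge1$, such that pointwise
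$$R_{m^0}\ge-\sum_iu_i-n\epsilon,\qquad R_{m^i}\ge u_i-\epsilon. \tag{7}$$

Let $m=\sum_{i=0}^nm^i$, so that $R_m\ge-2n\epsilon$. Set
$$\lambda_j=\frac{m_j}{|m_j|},\quad y^i_j=\frac{m^i_j}{|m^i_j|},\quad t_{ij}=\frac{|m^i_j|}{|m_j|},\quad W_j(s)=|m_j|\big(w_j(s)-w_j(\lambda_j,s_{-j})\big).$$
When a denominator vanishes, choose the corresponding strategy arbitrarily or set the weight to zero. Then $\sum_jW_j=-R_m$, which gives (3). The right side of (4) equals $R_{m^i}(\sigma)$, which gives (4). Taking $\sigma_{-i}=y^i_{-i}$ in (4) gives the first part of (5).

For the second part, let $|\eta|\le1/2$. The vector $m+\eta m^i$ is a nonnegative combination of $m^0,\dots,m^n$, so (7) gives
$$R_{m+\eta m^i}\ge\eta u_i-(2n+1)\epsilon.$$
By (6), the left side vanishes at the mixed profile
$$\sigma_j=\frac{\lambda_j+\eta t_{ij}y^i_j}{1+\eta t_{ij}}.$$
Since $\|\sigma_j-\lambda_j\|_1\le4|\eta|$, we have $|u_i(\sigma)-u_i(\lambda)|\le4n|\eta|$. Hence $\eta u_i(\lambda)\le(2n+1)\epsilon+4n\eta^2$. Take $\eta=\pm\sqrt\epsilon$. ∎

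Write $\lambda^{k\to l}$ for $\lambda$ with coordinate $k$ replaced by $y^l_k$. For $j\ne k$, write $\lambda^{j\to i,\,k\to l}$ for the profile with both replacements.

**Lemma 2.** *In Lemma 1, let $\epsilon'=(n^2+1)\epsilon$. For all $i\ne l$,*
$$\sum_kt_{lk}\big(u_i(\lambda^{k\to l})-\epsilon'\big)+\sum_jt_{ij}\big(u_l(\lambda^{j\to i})-\epsilon'\big)\le0. \tag{8}$$

**Proof.** Apply (4) at $\lambda^{k\to l}$. Since $W_j$ vanishes when $j$ plays $\lambda_j$,
$$u_i(\lambda^{k\to l})-\epsilon\le\sum_{j\ne k}t_{ij}W_j(\lambda^{j\to i,\,k\to l})+t_{ik}\big(W_k(\lambda^{k\to i})-W_k(\lambda^{k\to l})\big).$$
Multiply by $t_{lk}$ and sum over $k$. Then add the same inequality with $i$ and $l$ exchanged. The last terms cancel, because both carry the coefficient $t_{ik}t_{lk}$ and they have opposite signs. What remains on the right is
$$\sum_{j\ne k}t_{ij}t_{lk}\,(W_j+W_k)(\lambda^{j\to i,\,k\to l}).$$
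At this profile all the other functions $W_h$ vanish, so $W_j+W_k\le2n\epsilon$ by (3).

Let $\tau_i=\sum_jt_{ij}\le n$. The right side is at most $2n\epsilon\tau_i\tau_l\le n^2\epsilon(\tau_i+\tau_l)$, which gives (8). ∎

**Proof (Theorem 1).** Summing (8) over unordered pairs, and using $(n-1)\epsilon'\le n^3\epsilon$, gives
$$\sum_l\sum_{k\ne l}t_{lk}\Big(\sum_{i\ne l}u_i(\lambda^{k\to l})-n^3\epsilon\Big)\le0.$$
If some weight is positive, then some pair $k\ne l$ satisfies $\sum_{i\ne l}u_i(\lambda^{k\to l})\le n^3\epsilon$. If all weights vanish, then (4) gives $u_i\le\epsilon$ everywhere, and every pair satisfies this bound.

Replace each $\lambda_j$ and $y^i_j$ by the mixed strategy that it induces on $A_j$. This preserves true utilities and places the strategies in a compact set that does not depend on the interface. Let $\epsilon\to0$ along a subsequence on which the pair $(k,l)$ is constant and the strategies converge. By (5), the limit consists of threats and a profile with $u(\lambda)=0$. It also satisfies (1). ∎

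## Appendix C: Two-Player Games

**Proof (Theorem 2).** Necessity is Theorem 1 with $n=2$.

For sufficiency, rescale the true utilities to $[0,1]$, and assume by symmetry that $u_2(\lambda_1,y_2)\le v_2$. Give agent $i$ distinct actions $C_i$ and $P_i$ that execute $\lambda_i$ and $y_i$. If these strategies are pure and distinct, use the existing actions. Call all other actions *foreign*. For $\eta\in(0,1)$, the users declare:

| Own action | $w_1$ | $w_2$ |
|---|---|---|
| $C_i$ | $0$ | $0$ |
| $P_i$ | $\mathbf 1[s_2\text{ foreign}]-\eta$ | $\mathbf 1[s_1\ne C_1]-\eta$ |
| foreign | $-\eta^{-3}$ | $-\eta^{-3}$ |

*Condition (a).* In a CCE, comparison with $C_i$ gives $\mathbb Ew_i\ge0$. Pointwise,
$$w_2\le1-\eta^{-3}\mathbf 1[s_2\text{ foreign}],$$
$$w_1\le\mathbf 1[s_2\text{ foreign}]-\eta\mathbf 1[s_1\ne C_1],$$
$$w_2\le\mathbf 1[s_1\ne C_1]-\eta\mathbf 1[s_2\ne C_2].$$
These give, in turn, $\Pr[s_2\text{ foreign}]\le\eta^3$, $\Pr[s_1\ne C_1]\le\eta^2$, and $\Pr[s_2\ne C_2]\le\eta$. So the payoffs are within $2\eta$ of $v$.

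*Condition (b) for user 2.* Let $E$ be the event that $s_1$ is foreign, or that $s_1=C_1$ and $s_2$ is foreign. We have $w_1(P_1,s_2)-w_1(s)\ge\mathbf 1_E-\eta$, so $\mu(E)\le\eta$ for every $\mu\in N_1$. Outside $E$, either $s_1=P_1$, or $s$ is $(C_1,C_2)$ or $(C_1,P_2)$. In each case $u_2(s)\le v_2$. Hence $u_2(\mu)\le v_2+\eta$.

*Condition (b) for user 1.* Let $E'$ be the event that $s_2$ is foreign, or that $s_2=C_2$ and $s_1\ne C_1$. Comparison with $P_2$ likewise gives $\mu(E')\le\eta$ on $N_2$. Outside $E'$, either $s_2=P_2$ or $s=(C_1,C_2)$, so $u_1(s)\le v_1$. Hence $u_1(\mu)\le v_1+\eta$.

The profile is therefore $2\eta$-robust for $v$. ∎

**Proof (Corollary 1).** Write $D$ for defection. Mutual defection is sustainable by Theorem 2 with $\lambda=y=(D,D)$.

Conversely, let $\lambda,y$ satisfy Theorem 2, and assume by symmetry that $u_2(\lambda_1,y_2)\le u_2(\lambda)$. Then $y_2$ defects with probability no greater than $\lambda_2$ does. Therefore
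$$v_1\ge u_1(D,y_2)\ge u_1(D,\lambda_2)\ge u_1(\lambda)=v_1,$$
which forces $\lambda_1=D$. Now
$$v_2\ge u_2(y_1,D)\ge u_2(D,D)\ge u_2(D,\lambda_2)=v_2,$$
which forces $\lambda_2=D$. ∎

**Proof (Corollary 2).** If either firm produces $a/b$, both profits are nonpositive. Apply Theorem 2 with $\lambda_i=q_i$ and $y_i=a/b$. ∎

## Appendix D: Public-Goods Games

**Proof (Theorem 3).** *Part 1.* Agent $j$ has the action $C$, which contributes, and actions $D_i$ for $i\ne j$, which defect and name $i$. Let $h_j$ be the number of agents that name $j$. For $\eta>0$, declare
$$w_j(C,s_{-j})=0,\qquad w_j(D_i,s_{-j})=d_i-h_j-\eta.$$
Whenever an agent names a defector, it gains one unit and the defector loses one. Thus
$$\sum_jw_j=-\eta\sum_jd_j. \tag{9}$$
In a CCE, $\mathbb Ew_j\ge0$ for all $j$. By (9), everyone contributes with probability one, which proves (a).

For (b), fix $i$. Since $\sum_jh_j=\sum_jd_j$,
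$$\sum_{j\ne i}w_j(D_i,s_{-j})=(n-1)(d_i-\eta)-\sum_jd_j+h_i.$$
Also $w_i(s)\ge-h_i-\eta d_i$, so (9) gives $\sum_{j\ne i}w_j(s)\le h_i$. Subtracting,
$$\sum_{j\ne i}\big(w_j(D_i,s_{-j})-w_j(s)\big)\ge(n-2)d_i-\sum_{j\ne i}d_j-(n-1)\eta.$$
Under any $\mu\in\bigcap_{j\ne i}N_j$, the left side has nonpositive expectation. Hence
$$\mathbb E\sum_{j\ne i}d_j\ge(n-2)\,\mathbb Ed_i-(n-1)\eta. \tag{10}$$
Since $r\ge n/(n-1)$, it follows that
$$u_i(\mu)-(r-1)=\Big(1-\frac rn\Big)\mathbb Ed_i-\frac rn\,\mathbb E\sum_{j\ne i}d_j\le\Big(1-\frac{(n-1)r}{n}\Big)\mathbb Ed_i+n\eta\le n\eta.$$

For $n=3$, the declarations (2) also satisfy (9). The gain of agent $i+1$ from switching to defection is
$$(1-d_{i+1})(d_i-d_{i+2}-\eta)\ge d_i-d_{i+1}-d_{i+2}-\eta.$$
So (10) holds in the plain interface as well.

*Part 2.* Suppose that $v_i=(r-1)p>0$ for all $i$, and take $\lambda$, the threats, and $k,l$ from Theorem 1. Since $u_i-u_j=d_i-d_j$, all players contribute with the same probability under $\lambda$, and this probability is $p$.

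Let $p'$ be the contribution probability of $y^l_k$. By defecting against $y^l$, user $l$ obtains at least $rp'/n$. Therefore
$$p'\le\frac{n(r-1)}{r}\,p<p.$$
But then
$$\sum_{i\ne l}\big(u_i(y^l_k,\lambda_{-k})-v_i\big)=(p-p')\Big(1-\frac{(n-1)r}{n}\Big)>0,$$
contradicting (1). ∎

**Proof (Theorem 4).** After subtracting the target payoffs, $u_1=cd_1-bd_2$, $u_2=cd_2-bd_1$, and $u_3=0$. Scale so that $b\le1$.

*Sufficiency.* Write agent 3's action as $z\in\{-1,1\}$, and declare
$$w_1=d_1(-zd_2-\eta),\qquad w_2=d_2(zd_1-\eta),\qquad w_3=z(d_1-d_2).$$
Agents 1 and 2 can each secure zero, and $w_1+w_2=-\eta(d_1+d_2)$. Hence both cooperate in every CCE.

Add agent 2's gain from switching to defection and agent 3's gain from switching to $z=1$. For either value of $z$,
$$(1-d_2)(zd_1-\eta)+(1-z)(d_1-d_2)\ge d_1-2d_2-\eta.$$
If $b\ge2c$, every $\mu\in N_2\cap N_3$ therefore satisfies $u_1(\mu)\le c\,\mathbb E[d_1-2d_2]\le c\eta$. The case of user 2 is symmetric, and user 3 cannot gain.

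*Necessity.* Apply Lemma 1 along a sequence $\epsilon\to0$. For agents 1 and 2, write $C$ for $\lambda_j$ and $P$ for $y^{3-j}_j$. For agent 3, write $0,1,2$ for $\lambda_3,y^1_3,y^2_3$. Let $\delta_j$ be the defection probability of agent $j$'s strategy $P$. By (5), each $C$ defects with probability $o(1)$, and $\delta_j\ge c/b-o(1)$.

Put $X=W_3(C,P,2)-W_3(C,P,1)$. Four instances of (4) are:
$$\begin{aligned}
t_{12}W_2(P,P,1)&\ge c\delta_1-o(1) &&\text{(user 1 at }(P,C,1)),\\
t_{21}W_1(P,P,1)+t_{23}X&\ge c\delta_2-o(1) &&\text{(user 2 at }(C,P,1)),\\
-t_{13}X&\ge-b\delta_2-o(1) &&\text{(user 1 at }(C,P,2)),\\
t_{13}W_3(P,P,1)&\ge-2 &&\text{(user 1 at }(P,P,0)).
\end{aligned}$$
The first shows that $t_{12}>0$ for small $\epsilon$, and symmetrically $t_{21}>0$. Let $\rho=t_{21}/t_{12}$ and $\tau=t_{13}+t_{23}$. Lemma 2 for the pair $\{1,2\}$ gives
$$t_{21}(c\delta_1-o(1))+t_{12}(c\delta_2-o(1))\le o(1)\,\tau.$$
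Thus $\tau>0$ and $t_{12}+t_{21}=o(\tau)$.

Multiply the four inequalities by $\rho t_{13}$, $t_{13}$, $t_{23}$, and $t_{21}$, respectively, and add them. The left side becomes $t_{13}t_{21}\sum_jW_j(P,P,1)$, which is at most $6\epsilon\tau$ by (3). Dividing by $\tau$ and writing $\theta=t_{13}/\tau$, we obtain
$$(1-o(1))\,\theta\,c\,(\delta_2+\rho\delta_1)\le(1-\theta)\,b\,\delta_2+o(1).$$
Exchanging users 1 and 2 gives
$$(1-o(1))\,(1-\theta)\,c\,(\delta_1+\delta_2/\rho)\le\theta\,b\,\delta_1+o(1).$$
Since the $\delta_j$ are bounded away from zero, these inequalities keep $\theta$ bounded away from both $0$ and $1$. Multiply them and use
$$(\delta_2+\rho\delta_1)(\delta_1+\delta_2/\rho)=\frac{(\delta_2+\rho\delta_1)^2}{\rho}\ge4\delta_1\delta_2.$$
The result is $4c^2\le b^2+o(1)$, so $b\ge2c$. ∎

## Appendix E: Shapley's Game

**Proof (Theorem 5).** Suppose that $v$ is sustainable in the plain interface. Every mixed strategy has a reply that earns at least $1/3$. Since threats exist by Theorem 1, $v_1,v_2\ge1/3$.

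Take profiles $w$ that are $\epsilon$-robust for $v$, with $\epsilon\to0$. Let $(p,q)$ be a Nash equilibrium of $w$, and pass to a subsequence on which $(p,q)\to(p^*,q^*)$. By (a), $u(p^*,q^*)=v$.

If $q_j>0$, the profile $(p,j)$ lies in $N_2$, so (b) gives $p_j=u_1(p,j)\le v_1+\epsilon$. Thus $p^*_j\le v_1$ on the support of $q^*$. Since $\sum_jq^*_jp^*_j=v_1$,
$$q^*_j>0\ \Longrightarrow\ p^*_j=v_1>0.$$
In the same way, $p^*_j>0$ implies $q^*_{j+1}=v_2>0$. Hence $p^*$ and $q^*$ are uniform and $v=(1/3,1/3)$.

By (b) and duality, as in (7), there are $t\ge0$ and a mixed strategy $y$ such that
$$R(a):=t\big(w_2(a_1,y)-w_2(a)\big)\ge u_1(a)-\tfrac13-\epsilon\quad\text{for all }a.$$
Since $(p,q)$ is a Nash equilibrium of $w$, we have $R(p,q)\le0$. The nonnegative function $R-u_1+\frac13+\epsilon$ therefore has expectation at most $2\epsilon$ under $(p,q)$. Each action profile has probability tending to $1/9$, so $R\to u_1-\frac13$ at every profile. In particular, $t>0$ for small $\epsilon$.

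Let $\mu$ be uniform on the three profiles with $a_2=a_1+2$. For every action $x$,
$$t\,\mathbb E_\mu[w_2(a_1,x)-w_2(a)]=\mathbb E_\mu[R(a)-R(a_1,x)]\ \longrightarrow\ -\tfrac13.$$
Thus $\mu\in N_2$ for small $\epsilon$. The same argument, applied to user 2's condition (b), gives $\mu\in N_1$. So $\mu$ is a CCE of the declared game. But $u(\mu)=(0,0)$, contradicting (a). ∎
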